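# Short Proofs of Consistency and Asymptotic Optimality for Linear Model Selection

Claude

*Autonomous unpublished manuscript*

**Summary.** Droge (2003) gave conditions under which penalized least squares selects the pseudo-true linear model when the number of regressors grows and every candidate may be wrong. We derive this consistency theorem from one comparison between the selected and the pseudo-true model, followed by Markov's inequality. The proof needs no auxiliary lemma and no summation over the wrong models. It gives finite-sample bounds, removes the condition on the number of wrong models, and applies to errors that are merely uncorrelated. We also give a self-contained proof of the companion theorem on asymptotic optimality, in which a short Cauchy–Schwarz argument replaces the usual appeal to Whittle's theorem.

*AMS subject classifications:* Primary 62J05; secondary 62F12.

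*Key words:* Model selection, misspecification, consistency, asymptotic optimality.

## 1 Introduction

Consider a vector of observations

$$y=\mu+\varepsilon\in\mathbb R^n, \tag{1.1}$$

where $\mu$ is unknown and nonrandom, and the components of $\varepsilon$ are independent with mean zero and common variance $\sigma^2>0$. Let $G$ be a fixed $n\times p_n$ design matrix of rank $p_n$. A model is a set $m\subseteq m_1:=\{1,\dots,p_n\}$ of column indices, and $P_m$ is the orthogonal projection onto the span of these columns. We put $P=P_{m_1}$ and $P_\emptyset=0$. The vector $\mu$ need not lie in the column space of $G$.

The residual sum of squares, the loss, the model bias and the risk of the least squares fit $P_my$ are

$$RSS(m)=\tfrac1n\|y-P_my\|^2,\qquad L_n(m)=\tfrac1n\|\mu-P_my\|^2,$$

$$\Delta_n(m)=\tfrac1n\|\mu-P_m\mu\|^2,\qquad R_n(m)=EL_n(m)=\Delta_n(m)+\tfrac1n\sigma^2|m| .$$

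Given a class $M_n$ of candidates, a *canonical procedure* is any measurable choice

$$\hat m\in\arg\min_{m\in M_n}C_n(m),\qquad C_n(m)=RSS(m)+\tfrac1n h_n\sigma^2|m|, \tag{1.2}$$

with nonrandom $h_n\ge0$. For $h_n=2$ this is Mallows' $C_p$ with known variance.

We take the main result of Droge (2003) to be the consistency theorem for (1.2), stated there in two parts as Theorems 2.1 and 2.2. Its proof expands differences of the criterion and shows that they are uniformly close, in relative terms, to deterministic quantities. The expansion produces a cross term between signal and noise for every wrong model. These terms are bounded one at a time, so the number of wrong models enters the hypotheses.

We avoid the expansion. The signal that the selected model misses is at most what it misses of the data plus what it misses of the noise. The criterion controls the first quantity, and the single random variable $\|P\varepsilon\|$ controls the second for all models at once.

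Section 2 states the resulting consistency theorem, together with the other principal result for canonical procedures, Droge's optimality Theorem 2.4. Section 3 treats penalties that depend on the data. Section 4 compares the arguments with earlier ones and identifies what is borrowed. The proofs are in the Appendix.

## 2 Asymptotic behaviour of canonical procedures

### 2.1 Notions and a preliminary result

Write $P\mu=G\beta^f$. The *pseudo-true model* is $m_0=\{j:\beta_j^f\ne0\}$. As in Droge (2003), we suppose that $m_0,m_1\in M_n$. Everything except $\sigma^2$ may depend on $n$, and limits refer to $n\to\infty$.

With $\delta_n=\Delta_n(m_1)$, Pythagoras' theorem gives

$$n\Delta_n(m)=n\delta_n+\|(P-P_m)\mu\|^2 .$$

Since $(P-P_m)\mu=(I-P_m)G\beta^f$ and the columns of $G$ are linearly independent,

$$(P-P_m)\mu=0\iff m\supseteq m_0 . \tag{2.1}$$

The candidates of minimal bias, called *pseudo-adequate*, therefore form the set $M_0=\{m\in M_n:m\supseteq m_0\}$. The others are separated from them by

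$$\delta_n^*=\min_{m\in M_n\setminus M_0}\tfrac1n\|(P-P_m)\mu\|^2>0,$$

where the minimum over an empty set is $\infty$.

A procedure is *$M_0$-consistent* if $\Pr(\hat m\in M_0)\to1$, and *$m_0$-consistent* if $\Pr(\hat m=m_0)\to1$. Let $l_n$ and $r_n$ be the minima of $L_n$ and $R_n$ over $M_n$. A procedure is *asymptotically $l_n$-optimal* if $L_n(\hat m)/l_n\to1$ in probability, and *asymptotically $r_n$-optimal* if $R_n(\hat m)/r_n\to1$ in probability.

For optimality and for nested candidates we use the condition

$$E\varepsilon_i^{4q}\le K<\infty\quad\text{for all } i \text{ and } n, \tag{2.2}$$

where $q$ is a positive integer. For identically distributed errors this is Droge's assumption $E\varepsilon_1^{4q}<\infty$. Neither (2.2) nor the following lemma is needed for Theorem 2.1.

**Lemma 2.1** *Under (2.2) there is a constant $c=c(q,K)$ such that, for all real coefficients,*

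$$E\Big[\sum_ia_i\varepsilon_i\Big]^{2q}\le c\Big(\sum_ia_i^2\Big)^q,\qquad E\Big[\sum_{i,j}a_{ij}(\varepsilon_i\varepsilon_j-E\varepsilon_i\varepsilon_j)\Big]^{2q}\le c\Big(\sum_{i,j}a_{ij}^2\Big)^q .$$

### 2.2 Consistency

**Theorem 2.1** *For every $n$, a procedure (1.2) satisfies*

$$\Pr(\hat m\notin M_0)\le\frac{\sigma^2(4p_n+2h_n|m_0|)}{n\delta_n^*} \tag{2.3}$$

*and, if $h_n>0$,*

$$\Pr(\hat m\in M_0\setminus\{m_0\})\le\frac{\min\{|M_0|,\,p_n-|m_0|\}}{h_n}. \tag{2.4}$$

*Hence it is $M_0$-consistent if*

$$\frac{p_n+h_n|m_0|}{n\delta_n^*}\to0, \tag{2.5}$$

*and $m_0$-consistent if in addition*

$$\frac{\min\{|M_0|,\,p_n-|m_0|\}}{h_n}\to0 . \tag{2.6}$$

*All of this remains true if the errors are only uncorrelated.*

Theorems 2.1 and 2.2 of Droge (2003) are these two consistency statements, with the same condition (2.6) and with

$$\frac{\max\{|M_n\setminus M_0|,\ p_nh_n,\ p_n\}}{n\delta_n^*}\to0 \tag{2.7}$$

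in place of (2.5). As $|m_0|\le p_n$, condition (2.7) implies (2.5), so both theorems are recovered in full. The two conditions can be far apart.

**Example.** Let $G^TG=nI$, admit all subsets of $m_1$, and keep $m_0\ne\emptyset$ and the nonzero coefficients $\beta_j^f$ fixed. Then $\delta_n^*=\min_{j\in m_0}(\beta_j^f)^2$ is constant, and $|M_n\setminus M_0|\ge2^{p_n-1}$. Thus (2.7) requires $2^{p_n}=o(n)$. Theorem 2.1 gives $m_0$-consistency for every $p_n=o(n)$, for instance with $h_n=\sqrt{np_n}$. □

For the nested class $M_n^N=\{\{1,\dots,k\}:1\le k\le p_n\}$, the maximal dimension drops out.

**Corollary 2.1** *Let $M_n=M_n^N$ and $|m_0|\max\{h_n,1\}=o(n\delta_n^*)$. Then a procedure (1.2) is $M_0$-consistent. It is $m_0$-consistent if, moreover, $h_n\to\infty$ and (2.2) holds with $q=1$.*

This contains Droge's Corollaries 2.1 and 2.2 under his condition (2.8), with fourth moments of the errors in place of eighth moments. The proof excludes overfitting without using the condition on $\delta_n^*$, so the second assertion holds for any $M_0$-consistent procedure (1.2).

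### 2.3 Asymptotic optimality

The next statement is Theorem 2.4 of Droge (2003). For $h_n=2$ it goes back to Li (1987).

**Theorem 2.2** *Assume (2.2) and*

$$\sum_{m\in M_n}[nR_n(m)]^{-q}\to0, \tag{2.8}$$

$$\max_{m\in M_n}\frac{|h_n-2|\,|m|}{nR_n(m)}\to0 . \tag{2.9}$$

*Then a procedure (1.2) is asymptotically $l_n$-optimal and $r_n$-optimal.*

## 3 Application to data-dependent penalties

Criteria that do not require knowledge of $\sigma^2$ usually have the form

$$\hat C_n(m)=RSS(m)+\tfrac1n\pi(m), \tag{3.1}$$

with a random penalty $\pi(m)\ge0$. The arguments for (2.3) and for Theorem 2.2 cover this case without change.

**Proposition 3.1** *Let $\hat m$ minimize (3.1) over $M_n$.*

*(i) For every $n$,*

$$\Pr(\hat m\notin M_0)\le\frac{4\sigma^2p_n+2E\pi(m_0)}{n\delta_n^*}.$$

*(ii) Under (2.2) and (2.8), $\hat m$ is asymptotically $l_n$-optimal and $r_n$-optimal if*

$$\max_{m\in M_n}\frac{\big|\pi(m)-2\sigma^2|m|\big|}{nR_n(m)}\to0\quad\text{in probability.}$$

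Part (ii) is Droge's Proposition 3.1. Part (i) involves the size of the penalty at one model only. It makes unnecessary the uniform control of random penalties over all wrong models that is used for Droge's Theorems 3.1 and 3.2.

For example, suppose that $\hat C_n(m_0)\le(1+w_n)RSS(m_0)$ with nonrandom $w_n$. Since $E\,RSS(m_0)\le\sigma^2+\delta_n$, part (i) gives $M_0$-consistency whenever

$$p_n/n+w_n(\sigma^2+\delta_n)=o(\delta_n^*).$$

Table 3.1 lists admissible factors for some common criteria. There $k=|m_0|$, the $p_{ii}(m)$ are the diagonal entries of $P_m$, and $a_n\ge 0$. A criterion with a vanishing denominator is read as $+\infty$.

Table 3.1: *Factors for some criteria*

| Criterion | $\hat C_n(m)$ | $1+w_n$ |
|---|---|---|
| FPE | $RSS(m)\,(n+\lvert m\rvert)/(n-\lvert m\rvert)$ | $(n+k)/(n-k)$ |
| GCV | $RSS(m)\,(1-\lvert m\rvert/n)^{-2}$ | $(1-k/n)^{-2}$ |
| exp(GIC) | $RSS(m)\exp(a_n\lvert m\rvert/n)$ | $\exp(a_nk/n)$ |
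| CV | $n^{-1}\sum_i(y-P_my)_i^2\,(1-p_{ii}(m))^{-2}$ | $\max_i(1-p_{ii}(m_0))^{-2}$ |

We do not pursue the further criterion-specific results of Droge's Section 3.

## 4 Some related work

Nishii (1984) proved consistency of information criteria for a fixed number of regressors. Zheng and Loh (1995) and Shao (1997) allowed this number to grow. The formulation through $m_0$ and $\delta_n^*$ used here is that of Droge (2003).

Droge reduces both parts of the consistency theorem to a general uniform convergence criterion, his Proposition 2.2. For underfitting he verifies it by splitting each criterion difference into bias, quadratic, linear and penalty terms, and by summing Chebyshev bounds for the linear terms over $M_n\setminus M_0$. The single line (A2) below replaces all of this. For overfitting, our two bounds on the maximum $W$ are those of his (A10) and (A11). Here they are applied directly, without the convergence criterion.

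Comparing a minimizer with a fixed competitor, as in (A1), is the familiar "basic inequality" of penalized least squares; see van de Geer (2000), and Baraud (2000) for risk bounds in model selection. The closest precedent we know for excluding all underfitted models at once is Wang, Li and Leng (2009). They compare such models with the full model for a modified BIC. Their setting is a correctly specified regression, with conditions on the smallest eigenvalue of the covariance matrix of the regressors and on the smallest nonzero coefficient. Inequality (A2) works with projections alone, so it needs neither coefficient estimates nor eigenvalue bounds.

Kim, Kwon and Choi (2012) and Zhang, Liu and Yang (2026) obtain consistency with more regressors than observations, under stronger assumptions on the tails of the errors. Those results concern a different regime and are not implied by Theorem 2.1.

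Asymptotic optimality was established by Shibata (1981) for normal errors and by Li (1987) under moment conditions. Our simplification is more modest here than for consistency. The outline of the proof of Theorem 2.2, a uniform comparison of criterion and loss with the risk, is Li's. Li and Droge both take the essential probabilistic estimate from Theorem 2 of Whittle (1960). Lemma 2.1 is the even-order case of that theorem, without its explicit constant. Such bounds are commonly obtained from symmetrization and Khintchine's inequality, or from decoupling and the inequalities of Burkholder and Rosenthal, as in Chen (2014). We need only the classical expansion of a moment and repeated Cauchy–Schwarz. The latter device is also known, being an elementary form of the generalized Hölder inequality of Finner (1992). None of the results cited in this section is assumed below.

## Appendix: Proofs

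Throughout, $\pi(m)=h_n\sigma^2|m|$ unless stated otherwise. For $m\subseteq m'$, the matrix $P_{m'}-P_m$ is an orthogonal projection of rank $|m'|-|m|$. A nonrandom orthogonal projection $Q$ satisfies $E\|Q\varepsilon\|^2=\sigma^2\operatorname{rank}Q$, which uses only $E\varepsilon\varepsilon^T=\sigma^2I$.

**Proof of Theorem 2.1.** We have $n\,RSS(m)=\|(I-P)y\|^2+\|(P-P_m)y\|^2$ and $(P-P_{m_0})\mu=0$. The inequality $C_n(\hat m)\le C_n(m_0)$ therefore reads

$$\|(P-P_{\hat m})y\|^2+\pi(\hat m)\le\|(P-P_{m_0})\varepsilon\|^2+\pi(m_0). \tag{A1}$$

*Underfitting.* Since $\mu=y-\varepsilon$, $\pi\ge0$, and $\|(P-P_m)\varepsilon\|\le\|P\varepsilon\|$ for every $m$, (A1) gives

$$\|(P-P_{\hat m})\mu\|^2\le2\|(P-P_{\hat m})y\|^2+2\|P\varepsilon\|^2\le4\|P\varepsilon\|^2+2\pi(m_0). \tag{A2}$$

If $\hat m\notin M_0$, the left side is at least $n\delta_n^*$. The right side has mean $\sigma^2(4p_n+2h_n|m_0|)$, so Markov's inequality yields (2.3).

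*Overfitting.* If $\hat m\in M_0\setminus\{m_0\}$, then by (2.1) we may replace $y$ by $\varepsilon$ in (A1). This gives $\pi(\hat m)-\pi(m_0)\le\|(P_{\hat m}-P_{m_0})\varepsilon\|^2$, and hence

$$h_n\le W:=\max_{m\in M_0\setminus\{m_0\}}\frac{\|(P_m-P_{m_0})\varepsilon\|^2}{\sigma^2(|m|-|m_0|)}, \tag{A3}$$

where an empty maximum is zero. Each ratio has mean one, so $EW\le|M_0|$. Each is also at most $\|(P-P_{m_0})\varepsilon\|^2/\sigma^2$, so $EW\le p_n-|m_0|$. Markov's inequality yields (2.4). □

**Proof of Lemma 2.1.** Write either sum as $Z=\sum_Ja_J\xi_J$, where $J$ is an index or a pair of indices, $\xi_i=\varepsilon_i$ and $\xi_{ij}=\varepsilon_i\varepsilon_j-E\varepsilon_i\varepsilon_j$. Put $\|a\|^2=\sum_Ja_J^2$ and expand:

$$EZ^{2q}=\sum_{J_1,\dots,J_{2q}}a_{J_1}\cdots a_{J_{2q}}\,E[\xi_{J_1}\cdots\xi_{J_{2q}}].$$

By Hölder's inequality and (2.2), each expectation is bounded in absolute value in terms of $q$ and $K$. It vanishes if some index $i$ occurs in exactly one of $J_1,\dots,J_{2q}$, as one sees by integrating over $\varepsilon_i$ first.

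Group the remaining terms by the pattern of equalities among their at most $4q$ indices. The number of patterns is bounded in terms of $q$. For a pattern with distinct indices $i_1,\dots,i_s$, it thus suffices to show that

$$\sum_{i_1,\dots,i_s}|a_{J_1}|\cdots|a_{J_{2q}}|\le\|a\|^{2q}. \tag{A4}$$

We let $i_1,\dots,i_s$ range freely, which can only increase the sum. Each of these variables is an argument of at least two factors. For $t\ge2$,

$$\sum_i|f_1(i)\cdots f_t(i)|\le\|f_1\|\cdots\|f_t\|,$$

by Cauchy–Schwarz for the first two factors and $|f(i)|\le\|f\|$ for the others.

The sum over $i_1$ is therefore bounded by replacing each factor that contains $i_1$ with its Euclidean norm in that variable. Every other variable still occurs in the same factors, so the step can be repeated for $i_2,\dots,i_s$. In the end each factor has become its Euclidean norm in all its variables, which is at most $\|a\|$. This proves (A4). □

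**Proof of Corollary 2.1.** If $\hat m\notin M_0$, then $\hat m\subset m_0$. On this event (A1) and (A2) hold with $P_{m_0}$ in place of $P$. The left side of (A2) is unchanged, because $P_{m_0}\mu=P\mu$. Hence (2.3) holds with $|m_0|$ in place of $p_n$, which gives $M_0$-consistency.

By (A3) and Markov's inequality, it remains to bound $EW$ uniformly in $n$. For $k\ge1$ let $S_k=\|(P_m-P_{m_0})\varepsilon\|^2/\sigma^2$, where $m$ is the candidate of size $\min\{|m_0|+k,p_n\}$. Then $S_k$ is nondecreasing in $k$ and $ES_k\le k$. The squared entries of a projection sum to its rank, so Lemma 2.1 gives $\operatorname{Var}S_k\le ck/\sigma^4$. Rounding $k$ up to a power of two, we obtain

$$EW\le2E\sup_{j\ge0}2^{-j}S_{2^j}\le2+2\sum_{j\ge0}2^{-j}E|S_{2^j}-ES_{2^j}|\le2+\frac{2\sqrt c}{\sigma^2}\sum_{j\ge0}2^{-j/2}.$$

The last expression is finite and does not depend on $n$. □

**Proof of Theorem 2.2.** Put

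$$\rho_m=nR_n(m),\qquad X_m=\|P_m\varepsilon\|^2-\sigma^2|m|,\qquad Y_m=\varepsilon^T(I-P_m)\mu .$$

Expanding the squares gives

$$nL_n(m)=\rho_m+X_m,\qquad nC_n(m)-\|\varepsilon\|^2=\rho_m-X_m+2Y_m+\pi(m)-2\sigma^2|m|. \tag{A5}$$

The squared coefficients of $X_m$ sum to $|m|\le\rho_m/\sigma^2$, and those of $Y_m$ sum to $n\Delta_n(m)\le\rho_m$. By Lemma 2.1 and (2.8),

$$E\sum_{m\in M_n}\frac{X_m^{2q}+Y_m^{2q}}{\rho_m^{2q}}\le c\,(\sigma^{-2q}+1)\sum_{m\in M_n}\rho_m^{-q}\to0 .$$

Together with (2.9), this shows that

$$\eta:=\max_{m\in M_n}\frac{|X_m|+2|Y_m|+\big|\pi(m)-2\sigma^2|m|\big|}{\rho_m}\to0\quad\text{in probability.} \tag{A6}$$

Both quantities in (A5) lie between $(1-\eta)\rho_m$ and $(1+\eta)\rho_m$, and $\hat m$ minimizes the second. On the event $\eta<1$ it follows that

$$1\le\frac{R_n(\hat m)}{r_n}\le\frac{1+\eta}{1-\eta},\qquad 1\le\frac{L_n(\hat m)}{l_n}\le\Big(\frac{1+\eta}{1-\eta}\Big)^2 .$$

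Both upper bounds tend to one in probability. □

**Proof of Proposition 3.1.** Inequalities (A1) and (A2) hold pointwise for any penalty $\pi\ge0$, and Markov's inequality applied to (A2) gives (i). In the proof of Theorem 2.2, the form of the penalty is used only for the last term of (A6). The hypothesis of (ii) says that this term tends to zero in probability, uniformly in $m$. □
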